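\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{SLOPE Beyond State Evolution: Limit Laws for the Support and the Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
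When the numbers of observations and unknowns grow in proportion, the empirical distribution of the SLOPE estimator has a deterministic limit. Hu and Lu found in simulations that the selected model need not follow this limit: the fraction of zero coefficients can remain random. They proved that it concentrates under a strict majorization condition. We determine its limit without that condition, for Gaussian designs and noise. The fraction of zeros, the Type-I error and the power converge jointly in law. The limit is given by the minimizer of an explicit process, obtained from a Gaussian field by solving two scalar equations. It is constant exactly when the condition of Hu and Lu holds. The result follows from a limit law for the estimator at scale $p^{-1/2}$, which also gives the fluctuations of the mean square error and explains the observed clumps of nearly vanishing coefficients. Finally, we show that LASSO is the only member of the SLOPE family whose model size always concentrates.
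\end{abstract}

\section{Introduction}
\subsection{Motivation and Problem Setup}
We observe $\bs y=\bs A\bs\beta+\bs w$, where $\bs A$ is an $n\times p$ matrix. For weights $0\le\lambda_1\le\dots\le\lambda_p$, the SLOPE estimator \cite{bogdan} is
\begin{equation}\label{eq:slope}
\widehat{\bs\beta}\in\arg\min_{\bs b}\ \tfrac12\|\bs y-\bs A\bs b\|^2+J_{\bs\lambda}(\bs b),\qquad J_{\bs\lambda}(\bs b)=\sum_{i}\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(1)}\le\dots\le|b|_{(p)}$. It was introduced as a method of variable selection, so a basic quantity is its fraction of zeros, $R_0^{(p)}=\frac1p\#\{i:\hat\beta_i=0\}$.

For Gaussian $\bs A$ and $n/p\to\delta$, Hu and Lu \cite{hulu} showed that the pairs $(\hat\beta_i,\beta_i)$ behave empirically like $(\eta(B+\sigma_*H),B)$, for a scalar function $\eta$ and a standard Gaussian $H$. This description, often called state evolution, suggests that $R_0^{(p)}\to\P(\eta(B+\sigma_*H)=0)$. For LASSO this is true. For SLOPE, Example~3 of \cite{hulu} gives weights for which the simulated $R_0^{(p)}$ misses this value and varies widely between runs. Many coefficients are then tiny but nonzero, and they form clumps. Hu and Lu excluded this behavior by a condition called (R.1). Two questions remain:
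\begin{enumerate}
\item What does SLOPE select when (R.1) fails?
\item Can the failure be avoided by a reasonable choice of weights?
\end{enumerate}
State evolution cannot answer the first question. As we will see, the answer depends on the exact law of the fluctuations of order $p^{-1/2}$ around it.

\subsection{Main Contributions}
\subsubsection{Second-order characterization}
Theorem~\ref{thm:est} gives the limit law, at scale $p^{-1/2}$, of the sorted magnitudes of $\widehat{\bs\beta}$ and of smooth empirical averages, including the mean square error. No nondegeneracy condition is imposed. In general the limit is a nonlinear function of a Gaussian field.
\subsubsection{Limit law of the selected model}
Theorem~\ref{thm:sel} gives the joint limit law of $R_0^{(p)}$, the Type-I error and the power, and identifies its support. In particular, (R.1) is necessary as well as sufficient for concentration. In the simplest degenerate case, SLOPE chooses between two model sizes with probability $1/2$ each.
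\subsubsection{Only LASSO always concentrates}
By Theorem~\ref{thm:only}, every non-constant weight distribution violates (R.1) for some two-point signal distribution. This includes the Benjamini--Hochberg (BHq) weights of \cite{bogdan}. If the weights take finitely many distinct values and $\delta>1$, a violation occurs for \emph{every} signal distribution, somewhere along the regularization path.

\subsection{Related Work}
\subsubsection{Exact asymptotics of SLOPE}
The first-order theory is due to \cite{hulu,bu1,wang,celentano}. The closest result to ours is \cite[Proposition~2]{hulu}, which proves concentration under (R.1) by extending the LASSO argument of \cite{miolane}. Trade-offs between true and false discoveries are studied in \cite{bu2} and, for two-level weights, in \cite{bu3}. We know of no earlier limit theorem for the support when (R.1) fails.
\subsubsection{Fluctuations}
For fixed $p$ and $n\to\infty$, the limit law of the SLOPE pattern is obtained in \cite{hejny}. In high dimensions, \cite{louart} proves a central limit theorem for smooth M-estimators, and \cite{reeves} couples first-order algorithms to a Gaussian process up to a bounded Euclidean error. An error of that size is enough to change the law studied here.
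\subsubsection{Tools}
We differentiate the proximal map by the polyhedricity argument of Mignot and Haraux \cite{mignot,haraux}; see \cite{beare} for the related derivative of the concave majorant. The clumps are analogous to the shocks of Burgers' equation with Brownian data \cite{sinai}. To handle the design matrix, we compare \eqref{eq:slope} with Gordon's auxiliary problem \cite{toh} through the Kac--Rice formula, which was applied to empirical risks in \cite{maillard,asgari}. This step also borrows the joint parametrization of estimator and subgradient from \cite{zhou}, and the use of Steiner-type identities from \cite{mccoy,gnp}. We use the comparison as a tool and prove it in the appendix.

\subsection{Notations}
We write $L^r=L^r(0,1)$, with norm $\|\cdot\|_r$ and conjugate exponent $r'$. The bracket $\ip{\cdot,\cdot}$ denotes the pairing of functions or of vectors. For $Z\in L^1$, let $I_Z(u)=\int_0^uZ$. Functions on $(0,1)$ are extended by zero to the left, and $de$ is the Stieltjes measure of $e$. The arrow $\Rightarrow$ denotes convergence in law, and $\Prox_{\bs\lambda}$ is the proximal map of $J_{\bs\lambda}$.

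\subsection{Asymptotic Setting}
Let $B$ be sub-Gaussian, and let $H\sim\mathcal N(0,1)$ be independent of $B$. Let $\Lambda\ge0$ satisfy $0<\E\Lambda^2<\infty$, with quantile function $\ell$. Let $\delta,\sigma_w>0$. We use two results of \cite{hulu}.

First, if the empirical laws of $\bs x$ and $\bs\lambda$ converge in Wasserstein-2 distance to those of $B+\sigma H$ and $\Lambda$, then $\frac1p\|\Prox_{\tau\bs\lambda}(\bs x)-\eta(\bs x)\|^2\to0$. Here $\eta$ is an odd, non-decreasing, 1-Lipschitz function determined by $\tau$ and the two laws \cite[Proposition~1]{hulu}. Second, the equations
\begin{equation}\label{eq:se}
\delta(\sigma^2-\sigma_w^2)=\E[\eta(B+\sigma H)-B]^2,\qquad \delta(1-1/\tau)=\E\,\eta'(B+\sigma H)
\end{equation}
have a unique positive solution $(\sigma_*,\tau_*)$ \cite[Theorem~1]{hulu}. From now on $\eta$ refers to this solution. Put
\[
\theta_*=\sigma_*/\tau_*,\quad Y=B+\sigma_*H,\quad V=\eta(Y)-B,\quad \widetilde V=V\sgn Y,\quad q=\P(\eta(Y)=0).
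\]
Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $|Y|$, and let $U=F(|Y|)$.

\subsection{Paper Outline}
Sec.~\ref{sec:prox} differentiates the proximal map. Sec.~\ref{sec:main} states the limit laws, and Sec.~\ref{sec:when} studies when the support concentrates. Proofs are in Sec.~\ref{sec:proofs} and the appendix.

\section{Proximal Problem and Its Directional Derivative}\label{sec:prox}
Let $\cP$ be the projection in $L^2$ onto the cone $\mathcal C$ of nonnegative non-decreasing functions. The map $\Prox_{\tau\bs\lambda}$ preserves signs and the order of magnitudes. If $Q_{\bs x}$ and $\ell_p$ are the empirical quantile functions of $|\bs x|$ and $\bs\lambda$, then that of $|\Prox_{\tau\bs\lambda}(\bs x)|$ is $\cP(Q_{\bs x}-\tau\ell_p)$ \cite{bogdan}. Moreover, $\cP Z$ is the derivative of the greatest convex non-decreasing minorant of $I_Z$ \cite{rwd}. Thus $\cP Z$ vanishes exactly up to the largest minimizer of $I_Z$.

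Define
\[
\gamma=Q-\tau_*\ell,\qquad \Gamma=I_\gamma,\qquad b=\eta\circ Q,\qquad N(u)=\int_u^1(b-\gamma).
\]
The first result quoted above and the continuity of $\cP$ give $b=\cP\gamma$. Hence $N\ge0$ is the gap between $\Gamma$ and its minorant. Three sets will matter:
\[
\cT=\{u\in[0,1):N(u)=0\},\qquad \cS=\operatorname{supp}(db)\subseteq\cT,\qquad \cZ=\arg\min_{[0,1]}\Gamma .
\]
The minorant touches $\Gamma$ on $\cT$ and bends on $\cS$. We have $\max\cZ=q$ and $\cZ=\{u\le q:N(u)=0\}$.

Condition (R.1) of \cite{hulu} requires $\int_u^qQ<\int_u^q\tau_*\ell$ for all $u\in[0,q)$. In our notation,
\[
\text{(R.1)}\iff\cZ=\{q\}.
\]

Let $\cK$ be the closed convex cone of all $e\in L^2$ that are non-decreasing on each component of $(-\infty,1)\setminus\cS$ and constant on each component of $(-\infty,1)\setminus\cT$. Let $\cD$ be the projection onto $\cK$.

\begin{prop}\label{prop:der}
Let $1<r\le2$.
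\begin{enumerate}[label=(\alph*)]
\item $\cP$ and $\cD$ are 1-Lipschitz for $\|\cdot\|_r$, so $\cD$ extends to $L^r$. If $Z_j\in L^2$, $Z_j\to Z$ in $L^r$ and $\varepsilon_j\downarrow0$, then $\varepsilon_j^{-1}[\cP(\gamma+\varepsilon_jZ_j)-b]\to\cD Z$ in $L^r$.
\item $\cD(Z+c(\gamma-b))=\cD Z$ for all $c\in\R$. If $Z-Z'\in L^{r'}$, then $\ip{Z-Z',\cD Z-\cD Z'}\ge\|\cD Z-\cD Z'\|_2^2$.
\item $\cD$ acts separately on $(0,q)$ and $(q,1)$. On $(0,q)$, $\cD Z$ is the derivative of $\underline I_Z$, the greatest convex non-decreasing function on $[0,q]$ that does not exceed $I_Z$ on $\cZ$.
\end{enumerate}
\end{prop}

\section{Second-Order Characterization of SLOPE}\label{sec:main}
\subsection{Technical Assumptions}
We assume that $\bs A,\bs w,\bs\beta,\bs\lambda$ are independent and satisfy the following.
\begin{enumerate}[label=(A.\arabic*)]
\item $n=\delta p+o(\sqrt p)$, the entries of $\bs A$ are i.i.d.\ $\mathcal N(0,1/n)$, and $\bs w\sim\mathcal N(0,\sigma_w^2\bs I)$.
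\item The $\beta_i$ are i.i.d.\ copies of $B$.
\item $\LL_p:=\sqrt p\,(\ell_p-\ell)\Rightarrow\LL$ in $L^r$ for some $r>1$.
\end{enumerate}
Assumption (A.3) covers the usual constructions. If $\Lambda$ is sub-Gaussian and $\lambda_i=\ell(i/(p+1))$, then $\|\ell_p-\ell\|_r^r=O((\log p)^{r/2}/p)$, so $\LL=0$ for $r<2$. If $\ell$ is Lipschitz and $\bs\lambda$ is a sorted i.i.d.\ sample, then $\LL=\ell'\,\mathbb B$ for a Brownian bridge $\mathbb B$.

Since $f(y)\ge ce^{-y^2/\sigma_*^2}$ and $|Y|$ is sub-Gaussian, we may decrease $r$ so that
\begin{equation}\label{eq:J}
\int_0^1\bigg(\frac{\sqrt{u(1-u)}}{f(Q(u))}\bigg)^{r_1}du<\infty\qquad\text{for some } r_1\in(r,2).
\end{equation}
This $r$ is fixed from now on.

\subsection{The Limiting Problem}
Let $S=\delta^{-1/2}\,(HV/\sigma_*-\eta'(Y))$. Let $(\GG,\xi)$ be a centered Gaussian family, with $\GG(\varphi)$ linear in the square-integrable function $\varphi=\varphi(B,H)$, such that
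\begin{equation}\label{eq:cov}
\operatorname{Var}\big(\GG(\varphi)+c\,\xi\big)=\operatorname{Var}\varphi+c^2-\tfrac12\big(\E[\varphi S]+c\,\sigma_w/\sigma_*\big)^2 .
\end{equation}
Without its last term, \eqref{eq:cov} describes the empirical process of i.i.d.\ pairs $(B,H)$ and an independent standard Gaussian. The last term comes from the design matrix. Gaussian integration by parts and \eqref{eq:se} give $\E S=0$ and
\[
\E S^2+\sigma_w^2/\sigma_*^2=1+\E\,\eta'(Y)^2/\delta\le2-1/\tau_*<2 .
\]
So \eqref{eq:cov} defines an invertible covariance operator on pairs $(\varphi,c)$ with $\E\varphi=0$.

Define the deterministic quantities
\[
d=Q-b,\qquad m(u)=\E[\widetilde V\mid U=u],\qquad \kappa=\E\big[\eta'(Y)(\widetilde V-m(U))^2\big].
\]
Both $d$ and $m$ have finite moments of all orders. Define also the Gaussian quantities
\[
\QQ(u)=-\frac{\GG(\mathbf 1_{U\le u})}{f(Q(u))},\qquad G_1=\tfrac12\GG(V^2)-\ip{m,\eta'(Q)\QQ},\qquad G_2=\ip{d,\QQ}-\tfrac12\sigma_*^2\GG(H^2)-\sqrt\delta\,\sigma_*\sigma_w\xi .
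\]
By \eqref{eq:J}, $\QQ\in L^r$ almost surely. Take $\LL$ independent of $(\GG,\xi)$. The limiting problem is the following system in two real unknowns $\alpha_1,\alpha_2$:
\begin{equation}\label{eq:sys}
\begin{gathered}
X=\QQ-\tau_*\LL+\alpha_1m+\alpha_2d,\qquad \Delta=\cD X,\\
(\delta\sigma_*^2-\kappa)\,\alpha_1-\ip{m,\Delta}=G_1,\qquad \delta\sigma_*\theta_*\,\alpha_2+\ip{d,\Delta}=G_2 .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:sys}
For every value of $(\QQ,\LL,G_1,G_2)$ in $L^r\times L^r\times\R^2$, the system \eqref{eq:sys} has a unique solution, which depends continuously on that value. The same holds for the \emph{frozen} system, in which $\Delta$ is replaced on $(0,q)$ by a fixed function in $L^r(0,q)$.
\end{lem}

\subsection{Asymptotic Fluctuations of Estimation}
Let $b_p(u)=|\hat\beta|_{(\lceil pu\rceil)}$.
\begin{thm}\label{thm:est}
Assume (A.1)--(A.3). Then, jointly,
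\[
\sqrt p\,(b_p-b)\Rightarrow\Delta\ \text{ in }L^r,\qquad \sqrt p\,\Big(\tfrac1p\|\widehat{\bs\beta}-\bs\beta\|^2-\delta(\sigma_*^2-\sigma_w^2)\Big)\Rightarrow2\delta\sigma_*^2\alpha_1 .
\]
More generally, let $\psi:\R^2\to\R$ have a Lipschitz gradient. Jointly with the above,
\begin{equation}\label{eq:psi}
\frac1{\sqrt p}\sum_{i=1}^p\big[\psi(\hat\beta_i,\beta_i)-\E\psi\big]\Rightarrow\GG(\psi)+\E_{B,H}\Big[\partial_1\psi\cdot\sgn Y\cdot\Big\{\Delta(U)-\eta'(Y)\QQ(U)+\alpha_1\eta'(Y)\big(\widetilde V-m(U)\big)\Big\}\Big].
\end{equation}
When written without arguments, $\psi$ and $\partial_1\psi$ are evaluated at $(\eta(Y),B)$.
\end{thm}

\begin{rem}
If $\cT=\cS$, then $\cK$ is a subspace and \eqref{eq:sys} is linear. For $\LL$ zero or Gaussian, Theorem~\ref{thm:est} is then a central limit theorem. At points of $\cT\setminus\cS$ the monotonicity constraint survives in the limit, and $\cD$ is nonlinear.
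\end{rem}

\subsection{Asymptotic Law of Variable Selection}
The Type-I error is the fraction of the indices with $\beta_i=0$ that have $\hat\beta_i\ne0$. The power is the same fraction among the indices with $\beta_i\neq0$.

\begin{thm}\label{thm:sel}
Assume (A.1)--(A.3), and let $X$ solve \eqref{eq:sys}.
\begin{enumerate}[label=(\alph*)]
\item Almost surely there is a unique minimizer
\[
R=\arg\min_{u\in\cZ}\int_0^uX .
\]
\item $R_0^{(p)}\Rightarrow R$, jointly with the limits in Theorem~\ref{thm:est}. If $0<\P(B=0)<1$, then also jointly
\[
\text{Type-I error}\Rightarrow\P_H\big(\sigma_*|H|>Q(R)\big),\qquad \text{Power}\Rightarrow\P_{B,H}\big(|Y|>Q(R)\mid B\ne0\big).
\]
\item The support of the law of $R$ is exactly $\cZ$. Hence $R_0^{(p)}$ converges in probability to a constant if and only if (R.1) holds.
\item $\Delta=0$ on $(0,R)$ and $\Delta>0$ on $(R,q)$.
\end{enumerate}
\end{thm}

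Thus state evolution determines the curve on which the Type-I error and the power lie, but the position on that curve can be random. By (d), a fraction $q-R$ of the coefficients are nonzero and of exact order $p^{-1/2}$. In two cases we can say more.

\begin{prop}\label{prop:cases}
Suppose that (R.1) fails.
\begin{enumerate}[label=(\alph*)]
\item If $\cT\cap(q,1)\subseteq\cS$ and $\LL$ has the same law as $-\LL$, then $\P(R=q)\le\frac12$. Equality holds if $\cZ$ has two points.
\item If $\cZ$ is an interval and $\LL$ is $0$ or $\ell'\,\mathbb B$, then almost surely $\Delta$ is locally constant near almost every point of $(0,q)$.
\end{enumerate}
\end{prop}

\begin{example}[The example of Hu and Lu]
In \cite[Example~3]{hulu}, $(\sigma_*,\tau_*)$ comes from LASSO with weight $1$. The weights are sampled from $\Lambda=\min\{1,\max\{\vartheta,|Y|/\tau_*\}\}$, where $0\le\vartheta<1$. Then $\gamma$ is non-decreasing and $b=(Q-\tau_*)_+$, so the state evolution is that of LASSO. However,
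\[
\cZ=[F(\vartheta\tau_*),F(\tau_*)],\qquad \cS=[F(\tau_*),1),\qquad \LL=\ell'\,\mathbb B .
\]
The limit law of $R_0^{(p)}$ is therefore spread over the whole interval $\cZ$, which widens as $\vartheta$ decreases. It equals the value predicted by state evolution with probability at most $\frac12$. After multiplication by $\sqrt p$, the tiny coefficients have a purely atomic limiting distribution. This accounts for the clumps in \cite[Fig.~3]{hulu}.
\end{example}

\section{When Does the Support Concentrate?}\label{sec:when}
The weights in the example were built from the signal distribution. The next result shows that the phenomenon does not depend on such a construction.

\begin{thm}\label{thm:only}
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda$ is constant, then (R.1) always holds.
\item If $\Lambda$ is not constant, then for all sufficiently large $\delta$ and sufficiently small $\sigma_w$, there is a signal $B$ with two values, one of them zero, for which (R.1) fails.
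\item Suppose that the support of $\Lambda$ is not an interval and that $\delta>1$. Then for every $B$ and $\sigma_w$, there is $c>0$ such that (R.1) fails for $c\Lambda$.
\end{enumerate}
\end{thm}

\section{Proof of Main Results}\label{sec:proofs}
\subsection{Directional Derivative}
We prove Proposition~\ref{prop:der}. On step functions with equal cells, $\cP$ is continuous and piecewise linear. Each linear piece averages over blocks and sets an initial block to zero, so it is a contraction in $L^r$. By density, $\cP$ is 1-Lipschitz for $\|\cdot\|_r$.

Fix $Z\in L^2$ and put $e_\varepsilon=\varepsilon^{-1}[\cP(\gamma+\varepsilon Z)-b]$. Then $\|e_\varepsilon\|_2\le\|Z\|_2$, and $e_\varepsilon$ minimizes
\begin{equation}\label{eq:pen}
\tfrac12\|e-Z\|_2^2+\varepsilon^{-1}\ip{b-\gamma,e}\qquad\text{subject to } b+\varepsilon e\in\mathcal C .
\end{equation}
For $g\in\mathcal C$, Fubini's theorem gives $\ip{b-\gamma,g}=\int N\,dg$, which vanishes for $g=b$. Off $\cS$ the measure $de_\varepsilon$ is nonnegative, and
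\[
\ip{b-\gamma,e_\varepsilon}=\int_{[0,1)\setminus\cS}N\,de_\varepsilon\ge0 .
\]
Comparison with $e=0$ in \eqref{eq:pen} shows that this integral is $O(\varepsilon)$. Since $N$ is continuous and positive off $\cT$, every weak limit point of $e_\varepsilon$ lies in $\cK$.

Let $\cK_0$ be the convex cone of all $e\perp b-\gamma$ such that $b+\varepsilon e\in\mathcal C$ for small $\varepsilon$. We claim that $\cK\subseteq\overline{\cK_0}$. By the bipolar theorem, it suffices to show that any $W\in L^2$ with $\ip{W,\cdot}\le0$ on $\cK_0$ has the same property on $\cK$.

Put $T(u)=\int_u^1W$. For $u\in\cT$ we have $\mathbf 1_{(u,1)}\in\cK_0$, so $T\le0$ on $\cT$. For bounded $g$ we have $\pm\int_0^\cdot g\,db\in\cK_0$, so $T=0$ on $\cS$. Hence $W=0$ almost everywhere on $\cS$. Now take $e\in\cK$, which we may truncate to be bounded. On each component of $(-\infty,1)\setminus\cS$, integration by parts has no boundary terms and gives $\int We=\int T\,de$. This is nonpositive, because there $de$ is nonnegative and carried by $\cT$. Summing over the components proves the claim.

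Comparison with elements of $\cK_0$ in \eqref{eq:pen} now gives $\limsup\|e_\varepsilon-Z\|_2\le\|\cD Z-Z\|_2$. So the only weak limit point is $\cD Z$, and the convergence is strong. The difference quotients are 1-Lipschitz for $\|\cdot\|_r$, and $L^2$ is dense in $L^r$. This proves (a).

The claim also gives $\cK\perp b-\gamma$, which is the first statement of (b). The second holds in $L^2$ for any projection onto a closed convex set. For general $Z'$, approximate it in $L^r$ with $Z-Z'$ held fixed, and use Fatou's lemma.

If $q<1$, then $q\in\cS$, so $\cK$ is a product of cones over $(0,q)$ and $(q,1)$. The first factor consists of the functions $e$ for which $de$ is nonnegative and carried by $\cZ$. Let $Z$ be bounded. Then $\underline I_Z$ is Lipschitz and equals $I_Z$ at $q$. By maximality, its derivative $e$ increases only at points of $\cZ$ where $\underline I_Z=I_Z$. For $u\in\cZ$,
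\[
\int_u^q(Z-e)=\underline I_Z(u)-I_Z(u)\le0,
\]
with equality $de$-almost everywhere. These are the optimality conditions for the projection. The general case of (c) follows from $\|\underline I_Z-\underline I_{Z'}\|_\infty\le\|Z-Z'\|_1$.

\subsection{The Limiting Problem}
We prove Lemma~\ref{lem:sys}. Let $\Phi(\alpha)\in\R^2$ be the left sides of the two equations in \eqref{eq:sys}. Take two values of $\alpha$ with difference $a$, and let $e$ be the corresponding difference of $\Delta$. By Proposition~\ref{prop:der}(b),
\[
\ip{-a_1m+a_2d,e}=\ip{a_1m+a_2d,e}-2a_1\ip{m,e}\ge\|e\|_2^2-2a_1\ip{m,e}\ge-a_1^2\|m\|_2^2 .
\]
Since $\eta'\le1$, we have $\|m\|_2^2+\kappa\le\E V^2=\delta(\sigma_*^2-\sigma_w^2)$. Therefore
\[
\ip{\Phi(\alpha+a)-\Phi(\alpha),a}\ge\delta\sigma_w^2a_1^2+\delta\sigma_*\theta_*a_2^2 .
\]
A continuous strongly monotone map of $\R^2$ is a bijection with a Lipschitz inverse. Also, $\Phi$ is Lipschitz in $(\QQ,\LL)$. This proves the first statement. For the frozen system, apply the same argument on $(q,1)$.

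\subsection{Asymptotic Fluctuations of Estimation}
\subsubsection{An exact proximal representation}
Put
\[
\bs v=\widehat{\bs\beta}-\bs\beta,\quad \bs z=\bs A^\top(\bs y-\bs A\widehat{\bs\beta}),\quad s^2=\sigma_w^2+\frac{\|\bs v\|^2}n,\quad \theta=\frac{\|\bs y-\bs A\widehat{\bs\beta}\|}{\sqrt n}.
\]
When $\theta>0$, let $\tau=s/\theta$ and define $\bs h\in\R^p$ and $\xi_p\in\R$ by
\begin{equation}\label{eq:h}
\bs h=\bs v/s+\bs z/\theta,\qquad \ip{\bs h,\bs v}+\sqrt n\,\sigma_w\xi_p=n(s-\theta).
\end{equation}
Since $\bs z\in\partial J_{\bs\lambda}(\widehat{\bs\beta})$, we have exactly
\begin{equation}\label{eq:rep}
\widehat{\bs\beta}=\Prox_{\tau\bs\lambda}(\bs\beta+s\bs h).
\end{equation}
Let $\alpha_{1,p}=\sqrt p\,(s/\sigma_*-1)$ and $\alpha_{2,p}=\sqrt p\,(\theta/\theta_*-1)$. Let
\[
\GG_p(\varphi)=\frac1{\sqrt p}\sum_i[\varphi(\beta_i,h_i)-\E\varphi],\qquad \QQ_p(u)=-\frac{\GG_p(\mathbf 1_{U\le u})}{f(Q(u))}.
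\]
By the \emph{reference law} we mean the law under which $(\bs h,\xi_p)$ is standard Gaussian and independent of $(\bs\beta,\bs\lambda)$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:quant}
Let $Q_{p,c}$ be the empirical quantile function of the numbers $|\beta_i+\sigma_*(1+c/\sqrt p)h_i|$. Under the reference law, $\|Q_{p,0}-Q\|_r=O_P(p^{-1/2})$, and for every $K$,
\[
\sup_{|c|\le K}\big\|\sqrt p\,(Q_{p,c}-Q)-\QQ_p-c\,(m+d)\big\|_r=o_P(1).
\]
\end{lem}

\begin{lem}\label{lem:gauss}
With probability tending to one, \eqref{eq:slope} has a unique solution and $\theta>0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item A function of $(\bs\beta,\bs\lambda,\bs h,\xi_p)$ that is $o_P(1)$ or $O_P(1)$ under the reference law has the same property under the true law.
\item $\alpha_{1,p}$ and $\alpha_{2,p}$ are tight.
\item $(\QQ_p,\LL_p,\xi_p,\GG_p(\varphi))\Rightarrow(\QQ,\LL,\xi,\GG(\varphi))$, jointly for any finite set of square-integrable $\varphi$.
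\end{enumerate}
\end{lem}

\subsubsection{Proof of Theorem~\ref{thm:est}}
Take a subsequence along which the variables in Lemma~\ref{lem:gauss}(b) and (c) converge jointly. Call the limits in (b) $\alpha_1,\alpha_2$, and define $X$ and $\Delta$ from them by the first line of \eqref{eq:sys}. By Skorokhod's representation and a further extraction, we may treat this convergence, and the countably many convergences in probability used below, as almost sure. We show that the asserted limits hold and that $(\alpha_1,\alpha_2)$ solves \eqref{eq:sys}. Lemma~\ref{lem:sys} then shows that the limit law does not depend on the subsequence.

\emph{The sorted magnitudes.} Let $y_i^\circ=\beta_i+sh_i$, and let $Q_p$ be the empirical quantile function of the $|y_i^\circ|$. By Lemma~\ref{lem:quant},
\begin{equation}\label{eq:Qp}
\sqrt p\,(Q_p-Q)\to\QQ+\alpha_1(m+d)\quad\text{in }L^r .
\end{equation}
Put $\gamma_p=Q_p-\tau\ell_p$. Since $\sqrt p\,(\tau-\tau_*)\to\tau_*(\alpha_1-\alpha_2)$ and $d-\tau_*\ell=\gamma-b$,
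\begin{equation}\label{eq:gp}
\sqrt p\,(\gamma_p-\gamma)\to X+(\alpha_1-\alpha_2)(\gamma-b)\quad\text{in }L^r .
\end{equation}
By \eqref{eq:rep}, $b_p=\cP\gamma_p$. Proposition~\ref{prop:der}(a) and (b) give $\sqrt p\,(b_p-b)\to\Delta$.

\emph{Empirical averages.} Let $e_p=\sqrt p\,(b_p-\eta\circ Q_p)$. The function $\eta$ is Lipschitz, and it is differentiable at $Q(u)$ for almost every $u$. Hence, by \eqref{eq:Qp} and dominated convergence,
\[
e_p\to e:=\Delta-\eta'(Q)\big[\QQ+\alpha_1(m+d)\big]\quad\text{in }L^r .
\]
The function $e_p/\sqrt p$ tends to zero in measure. It is dominated by $Q_p$, which has bounded moments of all orders. Thus $\|e_p\|_{r'}=o(\sqrt p)$, and
\begin{equation}\label{eq:rem}
\|e_p\|_2^2\le\|e_p\|_r\|e_p\|_{r'}=o(\sqrt p).
\end{equation}

Let $pu_i$ be the rank of $|y^\circ_i|$, and let $Y_i=\beta_i+\sigma_*h_i$. Then
\[
\hat\beta_i=\eta(y^\circ_i)+p^{-1/2}\sgn(y^\circ_i)\,e_p(u_i).
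\]
By \eqref{eq:rem}, $\sum_i(\hat\beta_i-\eta(Y_i))^2=o(\sqrt p)$. Put $a_i=\partial_1\psi(\eta(Y_i),\beta_i)$. By Taylor's formula, the left side of \eqref{eq:psi} equals
\begin{equation}\label{eq:taylor}
\GG_p(\psi)+\frac1{\sqrt p}\sum_ia_i\big[\eta(y^\circ_i)-\eta(Y_i)\big]+\frac1p\sum_ia_i\sgn(y^\circ_i)\,e_p(u_i)+o(1).
\end{equation}
The variable $\sup_{|c|\le K}|\sqrt p\,[\eta(Y+cH/\sqrt p)-\eta(Y)]-c\,\eta'(Y)H|$ tends to zero almost surely and is at most $2K|H|$. So the second term of \eqref{eq:taylor} tends to $\alpha_1\sigma_*\E[\partial_1\psi\,\eta'(Y)H]$.

The third term is $\ip{A_p,e_p}$, where $A_p$ equals $a_i\sgn y^\circ_i$ on $(u_i-1/p,u_i]$. Since $\max_i|y^\circ_i-Y_i|\to0$, the signs of $y^\circ_i$ and $Y_i$ differ for only $o(p)$ indices. The Glivenko--Cantelli theorem also gives
\begin{equation}\label{eq:rank}
\max_i\big|u_i-F(|Y_i|)\big|\to0 .
\end{equation}
Let $\bar a(u)=\E[\partial_1\psi\sgn Y\mid U=u]$. By the law of large numbers, $I_{A_p}(u)\to I_{\bar a}(u)$ for rational $u$, and $A_p$ is bounded in $L^{r'}$. So $A_p\to\bar a$ weakly in $L^{r'}$, and the third term tends to $\ip{\bar a,e}$. Adding the terms and using $\sigma_*H\sgn Y=\widetilde V+d(U)$ gives \eqref{eq:psi}.

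\emph{The first equation.} Take $\psi(x_1,x_2)=(x_1-x_2)^2/2$. Because $\|\bs v\|^2=n(s^2-\sigma_w^2)$, the left side of \eqref{eq:psi} tends to $\delta\sigma_*^2\alpha_1$. The right side is $G_1+\ip{m,\Delta}+\kappa\alpha_1$. This gives the first equation of \eqref{eq:sys} and the limit of the mean square error.

\emph{The second equation.} By \eqref{eq:h},
\[
\|Q_p-b_p\|_2^2=\frac{\|s\bs h-\bs v\|^2}p=\frac{s^2\|\bs h\|^2}p-\frac np\,(s^2-2s\theta+\sigma_w^2)+\frac{2\sqrt n}p\,s\sigma_w\xi_p .
\]
The terms of order one agree by \eqref{eq:se}. The quadratic remainder on the left is $o(p^{-1/2})$, as in \eqref{eq:rem}. Equating the terms of order $p^{-1/2}$ and dividing by two gives
\[
\ip{d,\QQ-\Delta}+\alpha_1\ip{d,m+d}=\alpha_1(\sigma_*^2-\delta\sigma_*^2+\delta\sigma_*\theta_*)+\delta\sigma_*\theta_*\alpha_2+\tfrac12\sigma_*^2\GG(H^2)+\sqrt\delta\,\sigma_*\sigma_w\xi .
\]
Now $\ip{d,m+d}=\sigma_*\E[(Y-\eta(Y))H]=\sigma_*^2(1-\E\eta'(Y))$. By \eqref{eq:se} the terms in $\alpha_1$ cancel, and we obtain the second equation of \eqref{eq:sys}.

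\subsection{Asymptotic Law of Variable Selection}
\subsubsection{Admissible shifts}
We first show that, for $\omega\in C_c^\infty(0,q)$, the vector $(\omega,0,0)$ lies in the Cameron--Martin space of $\Xi=(\QQ,G_1,G_2)$.

Since \eqref{eq:cov} is invertible, the shift $\GG(\varphi)\mapsto\GG(\varphi)+\E[g\varphi]$, $\xi\mapsto\xi+c$ is admissible for every centered square-integrable $g$ and every $c$. Take
\[
g=H\bar\omega(Y)/\sigma_*-\bar\omega'(Y),\qquad \bar\omega(y)=\sgn(y)\,\omega(F(|y|)).
\]
If $f_B$ is the conditional density of $Y$ given $B$, then $gf_B=-(\bar\omega f_B)'$. Hence $\E[g\mid B]=0$ and $\E[g\mathbf 1_{U\le u}]=-f(Q(u))\,\omega(u)$. So $\QQ$ is shifted by $\omega$.

On the support of $g$ we have $V^2=B^2$, and $\eta'(Q)=0$ on $(0,q)$. So $G_1$ is unchanged. Since $\sigma_w>0$, we can choose $c$ to leave $G_2$ unchanged as well.

\subsubsection{Proof of Theorem~\ref{thm:sel}}
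(a) Condition on $\LL$. For rationals $0<a<a'<q$, let $E$ be the set of values of $\Xi$ for which $I_X|_{\cZ}$ has a minimizer in $[0,a]$ and another in $[a',q]$. It suffices to show that each such $E$ is null.

Fix a nonzero $\omega\ge0$ in $C_c^\infty(a,a')$. Let $\Xi\in E$ and $t>0$. Up to an additive constant, $I_{X-t\omega}$ is $I_X$ plus a nonnegative function that vanishes on $[a',q]$ and is positive on $[0,a]$. Since $I_X|_{\cZ}$ has a minimizer in $[a',q]$, adding this function does not change the non-decreasing minorants on $\cZ$. By Proposition~\ref{prop:der}(c), $\cD(X-t\omega)=\cD X$.

So the solution of \eqref{eq:sys} at $\Xi-t(\omega,0,0)$ has the same $\alpha_1,\alpha_2$, and its process is $X-t\omega$. The integral of that process has no minimizer in $\cZ\cap[0,a]$. Thus $E$ meets each line in a Cameron--Martin direction at most once, and it is null.

(b) Work along the subsequence used for Theorem~\ref{thm:est}. The number $R_0^{(p)}$ minimizes $I_{\gamma_p}$ on $[0,1]$. By \eqref{eq:gp}, uniformly on $[0,1]$,
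\[
I_{\gamma_p}=\Gamma+p^{-1/2}(T+o(1)),\qquad T=I_X+(\alpha_1-\alpha_2)(N-N(0)).
\]
Every limit point of $R_0^{(p)}$ therefore lies in $\cZ$. For $u\in\cZ$ we have $\Gamma(R_0^{(p)})\ge\Gamma(u)$, and hence $T(R_0^{(p)})\le T(u)+o(1)$. Since $N=0$ on $\cZ$, every limit point minimizes $I_X$ on $\cZ$. By (a), it equals $R$.

The selected indices are those with $u_i>R_0^{(p)}$. The other two limits follow from \eqref{eq:rank} and the Glivenko--Cantelli theorem, applied separately to the null and the non-null indices.

(c) Fix $u_0\in\cZ$ and let $X_0=\sgn(\cdot-u_0)$ on $(0,q)$, so that $u_0$ is the only minimizer of $I_{X_0}$. Condition on $\LL$. Set $G_1=G_2=0$, and $\QQ=0$ on $(q,1)$. Solve the system with $\Delta$ frozen at $\cD X_0$ on $(0,q)$. Then set
\[
\QQ=X_0+\tau_*\LL-\alpha_1m-\alpha_2d\quad\text{on }(0,q).
\]
For this value of $\Xi$, the solution of \eqref{eq:sys} has $X=X_0$ on $(0,q)$. The value lies in the closure of the Cameron--Martin space, and hence in the support of the law of $\Xi$. By the continuity in Lemma~\ref{lem:sys}, $R$ falls in any given neighborhood of $u_0$ with positive probability.

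(d) The function $\underline I_X$ equals $I_X(R)$ on $[0,R]$. Let $u\in(R,q)$. By (a) and compactness, a line of small positive slope through $(u,I_X(R))$ lies below $I_X$ on $\cZ$. So $\underline I_X>I_X(R)$ on $(R,q]$. By convexity, its derivative $\Delta$ is positive on $(R,q)$.

\subsubsection{Proof of Proposition~\ref{prop:cases}}
(a) Here $\cD$ is linear on $(q,1)$. Let $X^\circ$ solve the system with $\Delta$ frozen at $0$ on $(0,q)$. Then $X^\circ$ is linear in $(\Xi,\LL)$, so it has a symmetric law. Define
\[
E_\pm=\Big\{\pm\int_u^qX^\circ\le0\ \text{ for all }u\in\cZ\Big\}.
\]
On $E_+$ we have $\cD X^\circ=0$ on $(0,q)$, so $X=X^\circ$ and $R=q$. Conversely, $R=q$ implies $\Delta=0$ on $(0,q)$, so $X=X^\circ$ and $E_+$ holds.

By symmetry, $\P(E_+)=\P(E_-)$. On $E_+\cap E_-$ every point of $\cZ$ minimizes $I_X$, so this event is null. If $\cZ$ has two points, then $E_+\cup E_-$ is the whole space.

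(b) The claim is clear off $\cZ$. In the interior of $\cZ$ we have $\tau_*\ell=Q$, and $Q$, $m$, $d$ and $u\mapsto\E[S\mathbf 1_{U\le u}]$ are smooth. The field \eqref{eq:cov} is obtained from the one without the last term by a rank-one linear correction. Hence, in the interior of $\cZ$, $X$ is a positive constant times $Q'$ times a Brownian bridge, plus a random $C^1$ function.

Fix an interior point $u$. Brownian scaling and Blumenthal's zero-one law give, almost surely,
\[
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-3/2}\int_u^{u+\varepsilon}\big(X-X(u)\big)<0 .
\]
If $\underline I_X(u)=I_X(u)$, then the tangent to $I_X$ at $u$ lies below $I_X$ on $\cZ$, which contradicts this inequality. By Fubini's theorem, the closed set where $\underline I_X=I_X$ on $\cZ$ is almost surely Lebesgue null. Off that set, $\Delta$ is locally constant.

\subsection{Failure of Concentration}
We prove Theorem~\ref{thm:only}. In (a), $\Gamma$ is strictly convex and has a single minimizer.

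Now let $\delta>1$. From \eqref{eq:se} and $|V|\le\sigma_*|H|+2|B|$,
\begin{equation}\label{eq:bds}
1\le\tau_*\le\frac\delta{\delta-1},\qquad \sigma_w\le\sigma_*\le\frac{\sqrt\delta\,\sigma_w+2(\E B^2)^{1/2}}{\sqrt\delta-1}.
\end{equation}
For general $(\sigma,\tau)$, the function $\eta$ is 1-Lipschitz and satisfies $\eta\circ Q=\cP(Q-\tau\ell)$. It therefore varies pointwise continuously with $\sigma$, $\tau$ and the scales of $B$ and $\Lambda$. Since $\E\eta'=\E[H\eta]/\sigma$, so do both sides of \eqref{eq:se}. By \eqref{eq:bds} and uniqueness, $(\sigma_*,\tau_*)$ and $\Gamma$ are continuous in the two scales.

For $u_0\in(0,1)$, put $D=\min_{[0,u_0]}\Gamma-\min_{[u_0,1]}\Gamma$. If $D=0$ and $u_0\notin\cZ$, then $\cZ$ has at least two points. It thus suffices to find an interval of scales on which $u_0\notin\cZ$ and $D$ changes sign.

(b) Choose $u_1\in(0,1)$ such that $\ell$ is not constant on $(u_1,1)$, and let $M_0$ be its mean there. Let $B=M$ with probability $1-u_1$, and $B=0$ otherwise. Consider
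\[
\Gamma_M(u)=M(u-u_1)_+-I_\ell(u).
\]
This function is non-increasing on $[0,u_1]$, and concave but not affine on $[u_1,1]$. Also, $\Gamma_M(u_1)-\Gamma_M(1)=(M_0-M)(1-u_1)$.

Fix $u_0\in(u_1,1)$. For $M$ in a small closed interval around $M_0$, we have $\Gamma_M(u_0)>\max\{\Gamma_M(u_1),\Gamma_M(1)\}$. So both requirements hold, with strict inequalities, for $\Gamma_M$ in place of $\Gamma$. Finally,
\[
\|\Gamma-\Gamma_M\|_\infty\le\sigma_*+(\tau_*-1)\E\Lambda .
\]
By \eqref{eq:bds}, this is uniformly small when $\delta$ is large and $\sigma_w$ is small.

(c) The function $\ell$ jumps at some $u_0\in(0,1)$. For the weights $c\Lambda$, the slope of $\Gamma$ drops strictly at $u_0$, so $u_0\notin\cZ$ for every $c>0$. The bounds \eqref{eq:bds} do not depend on $c$. For small $c$,
\[
\min_{[u_0,1]}\Gamma\ge I_Q(u_0)-c\tau_*\E\Lambda>0=\Gamma(0),
\]
so $D<0$. For large $c$ and all $u\le u_0$, we have $\Gamma(1)-\Gamma(u)\le\E|Y|-c\int_{u_0}^1\ell<0$, so $D>0$.

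\section{Concluding Remarks}
We have determined the limiting selection performance of SLOPE without condition (R.1), together with the fluctuations of its estimation error. Three questions are left open.
\begin{enumerate}
\item We assume Gaussian noise and an i.i.d.\ signal, whereas the first-order theory needs only convergence of empirical laws. The limit should change for other noise laws and for non-Gaussian or correlated designs.
\item Under (R.1) the limit $R$ is constant, and we have not studied the smaller fluctuations of $R_0^{(p)}$ around it.
\item Our results concern one weight sequence at a time. The joint law along a regularization path remains to be found.
\end{enumerate}

\appendix
\subsection{Proof of Lemma~\ref{lem:quant}}
By \cite[Theorem~5.3]{bl}, $\E\|Q_{p,0}-Q\|_{r_1}^{r_1}$ is at most $(5r_1/\sqrt{p+2})^{r_1}$ times the integral in \eqref{eq:J}. This gives the first claim. By \eqref{eq:J}, $\E\|\QQ_p\|_{r_1}^{r_1}$ is bounded too. Sorting is a contraction, so
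\begin{equation}\label{eq:lipc}
\sqrt p\,\|Q_{p,c}-Q_{p,c'}\|_2\le\sigma_*|c-c'|\,\|\bs h\|/\sqrt p .
\end{equation}
For fixed $c$, the remainder in the lemma is therefore $O_P(1)$ in $L^{r_1}$.

Next we follow the argument of Ghosh \cite{ghosh}. At $\sigma=\sigma_*$,
\[
\sigma\,\partial_\sigma\P\big(|B+\sigma H|\le Q(u)\big)=-f(Q(u))\,\E[\sigma_*H\sgn Y\mid U=u]=-f(Q(u))\,(m+d)(u).
\]
Let $F_{p,c}$ be the empirical distribution function corresponding to $Q_{p,c}$. For fixed $u,c,x$, Chebyshev's inequality gives
\[
\sqrt p\,\big[F_{p,c}(Q(u)+x/\sqrt p)-u\big]=f(Q(u))\big[x-c\,(m+d)(u)-\QQ_p(u)\big]+o_P(1).
\]
The left side is nonnegative exactly when $\sqrt p\,(Q_{p,c}(u)-Q(u))\le x$. Since $\QQ_p(u)$ is tight, the remainder tends to zero in probability for each $u$. Together with the bound in $L^{r_1}$, this gives convergence in $L^r$. Uniformity in $c$ follows from \eqref{eq:lipc}.

\subsection{Proof of Lemma~\ref{lem:gauss}}
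\subsubsection{Exact laws}
Condition on $\bs\beta$ and $\bs\lambda$. The matrix $\bs G=[\sqrt n\bs A,-\bs w/\sigma_w]$ is standard Gaussian. For $\bs v\in\R^p$, put $\tilde{\bs v}=(\bs v,\sqrt n\sigma_w)$, $s=\|\tilde{\bs v}\|/\sqrt n$ and $\bs e=\tilde{\bs v}/\|\tilde{\bs v}\|$. Problem \eqref{eq:slope} is
\begin{equation}\label{eq:gen}
\min_{\bs v}\ \frac{\rho(\tilde{\bs v})_+^2}{2n}+J_{\bs\lambda}(\bs\beta+\bs v)
\end{equation}
with $\rho(\tilde{\bs v})=\|\bs G\tilde{\bs v}\|$. For $a>-\sqrt n$, the \emph{auxiliary problem} is \eqref{eq:gen} with
\[
\rho_a(\tilde{\bs v})=(\sqrt n+a)\|\tilde{\bs v}\|-\ip{\bs g,\tilde{\bs v}},\qquad \bs g\sim\mathcal N(0,\bs I_{p+1}).
\]
Both problems are convex.

The pairs $(\bs v,\bs z)$ with $\bs z\in\partial J_{\bs\lambda}(\bs\beta+\bs v)$ are parametrized bijectively by $\bs x\in\R^p$, through $\bs v=\Prox_{\bs\lambda}(\bs x)-\bs\beta$ and $\bs z=\bs x-\Prox_{\bs\lambda}(\bs x)$. Here $\bs z$ is the projection of $\bs x$ onto a polytope. So $\bs D=\nabla\Prox_{\bs\lambda}(\bs x)$ is an orthogonal projection for almost every $\bs x$.

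A point with $\rho=n\theta>0$ is optimal if and only if $-\theta\nabla_{\bs v}\rho\in\partial J_{\bs\lambda}(\bs\beta+\bs v)$. By Euler's identity $\ip{\nabla\rho,\tilde{\bs v}}=\rho$, such minimizers correspond bijectively to the solutions $(\bs x,\theta)\in\R^p\times(0,\infty)$ of
\begin{equation}\label{eq:kkt}
\nabla\rho(\tilde{\bs v})=\bs\zeta(\bs x,\theta):=\Big(-\frac{\bs z}\theta,\ \frac{n\theta+\ip{\bs v,\bs z}/\theta}{\sqrt n\sigma_w}\Big).
\end{equation}
Write $t=\theta/s$. Then $\ip{\bs\zeta,\bs e}=\sqrt n\,t$, and \eqref{eq:h} reads $(\bs h,\xi_p)=\sqrt n\bs e-\bs\zeta$.

Let $\bs M$ be positive semidefinite with $\bs M\bs e=0$, and let $\bs M_p$ be its upper left $p\times p$ block. Put $\mathcal J(\bs M)=-\det(\bs M\nabla\bs e-\nabla\bs\zeta)$, with derivatives taken in $(\bs x,\theta)$. Multiply the matrix on the left by the matrix with rows $(\theta\bs I_p,0)$ and $\tilde{\bs v}^\top$. Using $\ip{\bs\zeta,\tilde{\bs v}}=n\theta$, we obtain
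\[
\begin{pmatrix}\bs I-\bs D+\frac t{\sqrt n}\bs M_p\bs D&-\bs z/\theta\\ -\bs z^\top\bs D/\theta&-n\end{pmatrix}.
\]
Taking a Schur complement gives
\[
\mathcal J(\bs M)=\frac{\sqrt n}{\sigma_w\theta^p}\det\Big(\bs I-\bs D+\bs D\Big[\frac t{\sqrt n}\bs M_p+\frac{\bs z\bs z^\top}{n\theta^2}\Big]\bs D\Big)\ge0 .
\]
Let $\bs P$ be the projection onto $\bs e^\perp$. Then $\mathcal J(y\bs P)=\sum_kc_k(\bs x,\theta)y^k$ with all $c_k\ge0$, since it is the determinant of a pencil of positive semidefinite matrices. Let $\mathsf n_j$ be the standard Gaussian density in dimension $j$. Define a measure on triples $(\bs x,\theta,k)$ by
\[
\Theta=c_k(\bs x,\theta)\,\mathsf n_p(\bs P\bs\zeta)\,d\bs x\,d\theta .
\]

For the auxiliary problem, \eqref{eq:kkt} says that $\bs g=(\sqrt n+a)\bs e-\bs\zeta$. By the area formula, the intensity of its solutions is the $(\bs x,\theta)$-marginal of
\begin{equation}\label{eq:nu}
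\nu_a=(\sqrt n+a)^k\,\mathsf n_1(\sqrt n+a-\sqrt n\,t)\,\Theta .
\end{equation}

For SLOPE, $\nabla\rho=\bs\Psi:=\bs G^\top\bs u$, where $\bs u=\bs G\bs e/\|\bs G\bs e\|$. The map $\bs G\mapsto\bs\Psi$ is a submersion, because adding $\bs u\bs c^\top$ to $\bs G$ adds $\bs c$ to $\bs\Psi$ for small $\bs c$. Locally, we can therefore solve \eqref{eq:kkt} for $p+1$ entries of $\bs G$, as a smooth function of $\bs e$, $\bs\zeta$ and the other entries. With the other entries fixed, this function is locally Lipschitz in $(\bs x,\theta)$. Apply the area formula to it, integrate over the other entries, and sum over a countable partition. The result is the Kac--Rice formula: the intensity of solutions is the density of $\bs\Psi$ at $\bs\zeta$, times the conditional mean of the absolute Jacobian of $\bs\Psi-\bs\zeta$ in $(\bs x,\theta)$. Both factors are the versions continuous in $\bs\zeta$.

For fixed $\bs e$, the following three quantities are independent:
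\begin{itemize}
\item $\ip{\bs\Psi,\bs e}=\|\bs G\bs e\|$, which has the chi density $\chi_n$;
\item $\bs P\bs\Psi$, which is standard Gaussian on $\bs e^\perp$;
\item $\bs\Omega=\bs G^\top(\bs I-\bs u\bs u^\top)\bs G$, which is Wishart on $\bs e^\perp$ with $n-1$ degrees of freedom.
\end{itemize}
The absolute Jacobian is $\mathcal J(\bs\Omega/(\sqrt n\,t))$, a linear combination of minors of $\bs\Omega$. By the Cauchy--Binet formula, the mean of a $k\times k$ minor is $(n-1)_k=(n-1)\cdots(n-k)$ times the corresponding minor of $\bs P$. So the intensity is the marginal of
\begin{equation}\label{eq:pi}
\mu=(n-1)_k\,(\sqrt n\,t)^{-k}\,\chi_n(\sqrt n\,t)\,\Theta .
\end{equation}

Both intensities are locally finite. If a minimizer with $\rho>0$ were not unique, convexity would give infinitely many solutions in a compact set. Such a minimizer is therefore almost surely unique. Thus $\mu$ and $\nu_a$ have mass at most one, and their marginals are the laws of the minimizers on the event $\{\rho>0\}$. From now on we include $(\bs\beta,\bs\lambda)$ in these measures.

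\subsubsection{The auxiliary problem}
Let $a=a_n$ be bounded. Write $\bs g=(\bs g',g_{p+1})$, and put
\[
\bs v_*=\Prox_{\tau_*\bs\lambda}(\bs\beta+\sigma_*\bs g')-\bs\beta,\qquad V_i=\eta(\beta_i+\sigma_*g_i)-\beta_i .
\]
Proposition~\ref{prop:der}(a), Lemma~\ref{lem:quant} (with $\bs g'$ in place of $\bs h$) and (A.3) give
\begin{equation}\label{eq:sep}
\Big(\frac1p\sum_i|v_{*i}-V_i|^r\Big)^{1/r}\le2\|Q_{p,0}-Q\|_r+\tau_*\|\ell_p-\ell\|_r=O_P(p^{-1/2}).
\end{equation}
Both $|v_{*i}|$ and $|V_i|$ are at most $2|\beta_i|+\sigma_*|g_i|$. H\"older's inequality, the central limit theorem and \eqref{eq:se} then give
\[
\|\bs v_*\|^2=n(\sigma_*^2-\sigma_w^2)+O_P(\sqrt n),\qquad \ip{\bs g',\bs v_*}=n(\sigma_*-\theta_*)+O_P(\sqrt n).
\]
So at $\bs v_*$, the values of $s$ and $\theta=\rho_a/n$ are within $O_P(n^{-1/2})$ of $\sigma_*$ and $\theta_*$.

Since $\theta_*\bs g'-\bs v_*/\tau_*\in\partial J_{\bs\lambda}(\bs\beta+\bs v_*)$, the objective has at $\bs v_*$ the subgradient
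\[
(\theta_*-\theta)\bs g'+\big[(1+a/\sqrt n)\,\theta/s-1/\tau_*\big]\bs v_* ,
\]
whose norm is $O_P(1)$. Where $\theta>0$, the Hessian of the loss is at least $(1+a/\sqrt n)\,\theta\sigma_w^2s^{-3}\bs I$. With probability tending to one, this is bounded below by a positive constant on the ball of radius $n^{1/4}$ around $\bs v_*$. Hence the minimizer lies within $O_P(1)$ of $\bs v_*$. It follows that the mass of $\nu_a$ tends to one, and that
\begin{equation}\label{eq:tight}
s-\sigma_*=O_P(n^{-1/2}),\qquad \theta-\theta_*=O_P(n^{-1/2})\qquad\text{under }\nu_a .
\end{equation}

\subsubsection{The likelihood ratio}
Put $t_*=1/\tau_*$ and $W_n=(n(1-t)-k)/\sqrt n$. For $x\in\R$, take $a=\sqrt n\,(e^{x/\sqrt n}-1)$, which tends to $x$. By \eqref{eq:nu}, uniformly on $E_n=\{|t-t_*|\le n^{-1/4}\}$,
\begin{equation}\label{eq:lr}
\frac{d\nu_a}{d\nu_0}=\exp\Big(-xW_n-\frac{x^2(2-t_*)}2+o(1)\Big).
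\end{equation}
Since $\nu_a(E_n)\to1$, we get $\int_{E_n}e^{-xW_n}d\nu_0\to e^{x^2(2-t_*)/2}$ for every $x$. Hence $W_n\Rightarrow W\sim\mathcal N(0,2-t_*)$ under $\nu_0$.

Dividing \eqref{eq:pi} by \eqref{eq:nu} gives
\[
\frac{d\mu}{d\nu_0}=C_n\,\frac{e^{-nt}(nt)^{n-1-k}}{(n-1-k)!}\,\mathbf 1_{k<n},\qquad C_n=\sqrt{2n}\,\Big(\frac{2e}n\Big)^{n/2}\Big(\frac{n-1}2\Big)!\sim2\sqrt{\pi n}.
\]
By Stirling's formula, under $\nu_0$,
\[
\frac{d\mu}{d\nu_0}=L(W_n)+o_P(1),\qquad L(w)=\sqrt{2/t_*}\;e^{-w^2/(2t_*)} .
\]
A Gaussian integral gives $\E L(W)=1$, while $\mu$ has mass at most one. By Fatou's lemma, the mass of $\mu$ tends to one and the ratios $d\mu/d\nu_0$ are uniformly integrable. The first fact is the opening claim of the lemma. Under $\nu_0$ we have $(\bs h,\xi_p)=\bs g$, so the second fact gives (a). Together with \eqref{eq:tight}, it gives (b).

\subsubsection{The empirical process}
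Let $\varphi\in C_c^\infty(\R^2)$ and $T_n=\GG_p(\varphi)+c\,\xi_p$. Put
\[
\varsigma^2=\operatorname{Var}\varphi+c^2,\qquad \varrho=\frac{\E[V\,\partial_2\varphi]}{\sqrt\delta\,\sigma_*}+\frac{c\,\sigma_w}{\sigma_*}=\E[\varphi S]+\frac{c\,\sigma_w}{\sigma_*}.
\]
The last equality is Gaussian integration by parts. Under $\nu_a$ we have $(\bs h,\xi_p)=\bs g-a\bs e$. By Taylor's formula, \eqref{eq:sep} and $\|\bs v-\bs v_*\|=O_P(1)$, the statistic $T_n$ equals its value at $\bs g$, minus $x\varrho$, plus $o_P(1)$. So under $\nu_a$ it converges to $\mathcal N(-x\varrho,\varsigma^2)$, independently of $\LL$.

Let $(T,\LL,W)$ be a subsequential limit of $(T_n,\LL_p,W_n)$ under $\nu_0$, and let $\Upsilon$ be bounded and continuous on $L^r$. Le Cam's third lemma \cite[Ch.~6]{vdv} and \eqref{eq:lr} give
\[
\E\Big[\Upsilon(\LL)\,e^{iT}e^{-xW-x^2(2-t_*)/2}\Big]=\E[\Upsilon(\LL)]\,e^{-ix\varrho-\varsigma^2/2}.
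\]
Both sides are entire in $x$. Put $x=iy$ and integrate against $\pi^{-1/2}e^{-y^2}dy$. This yields
\[
\E\big[\Upsilon(\LL)\,e^{iT}L(W)\big]=\E[\Upsilon(\LL)]\,e^{-(\varsigma^2-\varrho^2/2)/2}.
\]
By uniform integrability, the left side is the limit of $\int\Upsilon(\LL_p)e^{iT_n}d\mu$. So under the true law, $T_n$ has the limit prescribed by \eqref{eq:cov}, independently of $\LL$. Joint convergence follows by linearity.

It remains to extend this to general $\varphi$ and to $\QQ_p$. Smooth compactly supported functions are dense among square-integrable ones. By \eqref{eq:J}, the map $u\mapsto(\mathbf 1_{U\le u}-u)/f(Q(u))$ is an $L^r$ limit of simple maps with square-integrable values. Under the reference law, $\E\,\GG_p(\varphi)^2\le\E\varphi^2$, and the same bound holds for $\GG$. The errors of these approximations are therefore small in probability, uniformly in $p$. By uniform integrability of $d\mu/d\nu_0$, they remain small under the true law. This proves (c).

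\end{document}
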